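# Summing Kikuchi Approximations over Pure States: Asymptotic Exactness for Soft Kernels on Minimal Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask what the Kikuchi approximation method computes when the minimal graph of the regions has loops, but no short ones. We consider totally connected collections of regions of bounded size and overlap, over a fixed alphabet, with kernels bounded away from zero and infinity. Even at arbitrarily large girth, the minimum of the Kikuchi free energy $F^K$ can be wrong by an amount linear in the number of variables.

We show that the method becomes asymptotically exact if the minimum is replaced by a sum. Call a collection of pseudo-marginals a *pure state* if it is an approximate stationary point of $F^K$ with weak point-to-set correlations. We prove that the log-partition function is the logarithm of the largest sum of $e^{-F^K}$ over well-separated pure states, up to an error per variable that can be made arbitrarily small at large girth. Further, the Boltzmann distribution splits into cells whose weights and marginals are, on average, approximately those of the pure states. No randomness of the graph or of the kernels is assumed, and there is no high-temperature condition. As a consequence, in this setting, the Kikuchi method is asymptotically correct whenever its approximate stationary points are asymptotically unique.

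## 1 Introduction

Many problems of estimation, coding and statistical physics come down to finding the marginals and the partition function $Z$ of a product of local kernels. The Kikuchi approximation method (Kikuchi, 1951; Yedidia et al., 2005) replaces the variational free energy by a functional $F^K$ of locally consistent pseudo-marginals. It then reads the answer off a stationary point of $F^K$.

Pakzad and Anantharam (2003) attached a *minimal graph* $S_R$ to each collection $R$ of regions. They showed that the method is exact if $S_R$ is loop-free, and generically inexact otherwise. Since $F^K$ is built from local terms, one might hope that the method is nearly exact when all loops of $S_R$ are long. There are two obstacles.

**Example 1.** Place spins $x_i=\pm1$ on a regular graph with $N$ vertices and edge set $E$. Take the edges and vertices as regions, with kernel $e^{-5x_ix_j}$ on each edge. For a large fixed degree, random regular graphs supply examples of arbitrarily large girth in which no cut contains more than $0.9|E|$ edges. For these, $\log Z\le N\log 2+4|E|$. But the stationary point with uniform vertex beliefs has
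$$-F^K=N\log2+|E|\log\cosh5>N\log 2+4.3|E|.$$
So some stationary points must be discarded. □

**Example 2.** Let the kernels penalize the violated checks of a low-density parity-check code. Adding a codeword maps each stationary point to another with the same free energy. A stationary point concentrated near one codeword therefore has exponentially many translates, and it is not expected to account for more than its own share of $Z$. □

The cavity method of statistical physics proposes a remedy for both obstacles on random graphs (Mézard and Parisi, 2001; Mézard and Montanari, 2009, Chapter 19). It postulates that the Boltzmann distribution is a mixture of extremal states. Each state should correspond to an approximate fixed point of belief propagation, and its weight should be given by the Bethe free energy.

In this paper we prove a deterministic form of this postulate. We assume a fixed alphabet, totally connected regions of bounded size and overlap, and bounded log-kernels. For every such problem whose minimal graph has large girth, we show that
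$$\log Z\;\simeq\;\sup_{\mathcal N}\ \log\sum_{b\in\mathcal N}e^{-F^K(b)} \tag{1}$$
with a small error per variable. Here $\mathcal N$ runs over well-separated sets of approximate stationary points with weak point-to-set correlations. These conditions involve only local computations with $b$ and the kernels. They do not refer to the true marginals. The precise statement is Theorem 2.

Earlier results on arbitrary graphs of large girth rely on correlation decay or on special structure. Examples are uniqueness on the computation tree (Tatikonda and Jordan, 2002), interpolation for homogeneous models (Dembo et al., 2013), strong spatial mixing (Austin and Podder, 2018), and the permanent (Dong and Jain, 2026). Dembo and Montanari (2010) obtain an approximate fixed point from the assumption that the Boltzmann distribution itself is extremal.

More is known on random graphs. Bapst and Coja-Oghlan (2016) and Backhausz et al. (2022) justify the Bethe formula under conditions that make a second moment argument work. The work closest to ours is that of Coja-Oghlan and Perkins (2019a,b), who decompose random factor graph models into states described by approximate fixed points. The Mézard–Parisi formula has recently been proved for a class of random diluted models (OpenAI, 2026; Panchenko, 2026). All of these arguments use the randomness of the graph.

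We borrow several ideas. Point-to-set correlation as the criterion for purity comes from (Montanari and Semerjian, 2006; Mézard and Montanari, 2006). The martingale in Section 5 is a finite version of the extremal decomposition of Gibbs measures, see (Georgii, 1988). Graph covers were connected with the Bethe entropy by Vontobel (2013). The entropy bookkeeping of Section 4 is akin to that of annealed importance sampling (Neal, 2001).

The paper is organized as follows. Section 2 sets up the problem. In Section 3 we define pure states and state the main theorem. In Section 4 we show that the Kikuchi entropy of a pure state is a true entropy, which gives one inequality in (1). In Section 5 we decompose the Boltzmann distribution, which gives the other, and we deduce that uniqueness implies accuracy.

## 2 Problem Setup

Let $x=(x_i)_{i\in[N]}$, where each $x_i$ takes values in $[q]=\{0,\dots,q-1\}$. Let $R$ be a collection of $n$ nonempty subsets of $[N]$, called *regions*, which cover $[N]$. Each region $v$ carries a kernel $\alpha_v(x_v)$, and
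$$w(x):=\prod_{v\in R}\alpha_v(x_v),\qquad Z:=\sum_x w(x),\qquad B(x):=w(x)/Z .$$
For a set $\Omega$ of configurations we write $w(\Omega):=\sum_{x\in\Omega}w(x)$.

We fix $q\ge2$, $k\ge2$ and $\beta<\infty$, and make the following assumptions throughout.

* $R$ is *totally connected*: the regions containing any given nonempty set of indices induce a connected subgraph of the Hasse diagram. This holds if $R$ is closed under nonempty intersections.
* Each region has at most $k$ elements, and each index lies in at most $k$ regions. Hence $N/k\le n\le kN$.
* The kernels are *soft*: $|\log\alpha_v|\le\beta$ for all $v$.

Put $d:=k^2$ and $Q:=q^k$. The letter $C$ denotes constants that depend only on $q,k,\beta$, and $C_s$ denotes constants that may also depend on $s$. Logarithms are natural, and $\|\cdot\|$ is the total variation distance. For two families of distributions indexed by $R$ we write
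$$\|b-b'\|:=\frac1n\sum_{v\in R}\|b_v-b_v'\| .$$
We often use Pinsker's inequality in the form $\mathbb E\|P(U\in\cdot\mid W)-P(U\in\cdot)\|\le\sqrt{I(U;W)}$, as well as its conditional version.

Let $\Delta^K$ be the set of families $b=(b_v)_{v\in R}$ of distributions such that $b_v$ is a marginal of $b_u$ whenever $v\subset u$. The overcounting factors are defined by $\sum_{u\supseteq v}c_u=1$ for all $v\in R$. The Kikuchi entropy and free energy are
$$H^K(b):=\sum_v c_vH(b_v),\qquad F^K(b):=-\sum_v\sum_{x_v}b_v(x_v)\log\alpha_v(x_v)-H^K(b).$$

Declare two edges of the Hasse diagram equivalent if they enter the same region and their upper ends have a common ancestor, and take the transitive closure of this relation. A *minimal graph* $S_R$ keeps one edge from each class. We fix one such graph and regard it as undirected. Its degrees are at most $d$. Its *girth* is the length of its shortest loop. We need two facts, which follow from Lemma 5 and Proposition 7 of (Pakzad and Anantharam, 2003) and total connectivity:

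**(S1)** The regions containing any given nonempty set of indices induce a connected subgraph of $S_R$.

**(S2)** A family of distributions lies in $\Delta^K$ iff it is consistent along the edges of $S_R$.

For an edge $e$, let $x_e$ and $b_e$ refer to the smaller of its two regions. If the girth exceeds $k$, the subgraphs in (S1) are trees. Counting their vertices and edges shows that $c_v$ is one minus the number of parents of $v$ in $S_R$. Therefore
$$H^K(b)=\sum_vH(b_v)-\sum_{e}H(b_e). \tag{2}$$

An *assignment* $y=(y_v)$ gives each region $v$ a value $y_v\in[q]^v$. It *satisfies* the edge $e=uv$ if $y_u$ and $y_v$ agree on the smaller region. By (S1), the assignments satisfying every edge are exactly the configurations.

For a subtree $T$ of $S_R$ and a family $b$ consistent on $T$, define
$$b_T(y):=\frac{\prod_{v\in T}b_v(y_v)}{\prod_{e\in T}b_e(y_e)}$$
on assignments satisfying the edges of $T$, with $0/0:=0$. This is a probability distribution, and its marginal on a subtree $T'$ is $b_{T'}$. It has the Markov property: the two sides of an edge $e$ are independent given $y_e$.

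Finally, $T_r(v)$ is the ball of radius $r$ about $v$ in $S_R$, and $\partial_r(v)$ is the set of regions at distance exactly $r$ from $v$. The ball is a tree if the girth exceeds $2r+1$, and it has at most $d^{r+1}$ vertices.

## 3 Pure States of the Kikuchi Problem

### 3.1 Stationarity and Purity

Given values $z$ on $\partial_r(v)$, consider the assignments on $T_r(v)$ that extend $z$ and satisfy all edges of the ball. Let $\gamma_{v,r}(\cdot\mid z)$ be the distribution on these assignments proportional to $\prod_u\alpha_u(y_u)$. For $X\sim B$, it is the conditional law of $X_{T_r(v)}$ given all $X_u$ at distance at least $r$ from $v$.

Let $\Phi_r(x)_v$ be the marginal at $v$ of $\gamma_{v,r}(\cdot\mid x_{\partial_r(v)})$. Thus $\Phi_r(x)$ is the family of beliefs after $r$ rounds of message passing on $S_R$, started from the configuration $x$.

**Definition.** Let $b\in\Delta^K$, and let the girth exceed $2r+1$. With $Y\sim b_{T_r(v)}$ in the $v$th term, set
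$$\delta_r(b):=\frac1n\sum_v\mathbb E\,\big\|b_{T_r(v)}(\cdot\mid Y_{\partial_r(v)})-\gamma_{v,r}(\cdot\mid Y_{\partial_r(v)})\big\|,$$
$$\theta_r(b,v):=I(Y_v;Y_{\partial_r(v)}),\qquad \theta_r(b):=\frac1n\sum_v\theta_r(b,v).$$
We call $\delta_r$ the *stationarity defect* and $\theta_r$ the *point-to-set correlation*. □

By the Markov property, $\theta_r(b)$ is nonincreasing in $r$. It does not involve the kernels. The name of $\delta_r$ is justified by the following lemma.

**Lemma 1.** *Let $r>k$ and let the girth exceed $2r+1$. Then $\delta_r(b)=0$ iff $b$ is a strictly positive stationary point of $F^K$ on $\Delta^K$.*

*Proof.* Let $b$ be positive and stationary. By (2) and (S2), Lagrange's method gives functions $\lambda_{e,v}(x_e)$ such that
$$b_v\propto\alpha_v\prod_{e\ni v}\exp\lambda_{e,v},\qquad b_e\propto\exp(\lambda_{e,u}+\lambda_{e,v})\quad\text{for } e=uv.$$
In $b_{T_r(v)}$ the multipliers on the edges of the ball cancel. The remaining ones depend only on the values on $\partial_r(v)$. Hence $\delta_r(b)=0$.

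Conversely, suppose $\delta_r(b)=0$, and let $i\in v$. All regions containing $i$ lie at distance less than $k$ from $v$. So changing the variable $i$ in an assignment in the support of $b_{T_r(v)}$ gives another assignment in the support. Repeating this shows that $b_v>0$. The same change leaves
$$\Lambda(x):=\sum_u\log\frac{b_u(x_u)}{\alpha_u(x_u)}-\sum_e\log b_e(x_e)$$
unchanged, so $\Lambda$ is constant.

Now take a tangent vector to $\Delta^K$. By (S1), its Fourier coefficient at a character of $\mathbb Z_q^N$ is the same in all regions containing the support of that character. It is therefore the family of marginals of a signed measure $\xi$ of total mass zero. The derivative of $F^K$ in this direction is $\sum_x\xi(x)\Lambda(x)=0$. □

### 3.2 The Sum over Pure States

Put $g(s):=d^{3s+4}$.

**Definition.** Let $\eta>0$. A nonempty finite set $\mathcal N\subset\Delta^K$ is an *$\eta$-system of pure states* if there are $\rho\in(0,1]$ and integers $k<r\le s$, with $g(s)$ at most the girth of $S_R$, such that:

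**(P1)** $\|b-b'\|\ge\rho$ for all distinct $b,b'\in\mathcal N$;

**(P2)** $\delta_r(b)\le\eta\rho$ for all $b\in\mathcal N$;

**(P3)** $\sqrt{\theta_r(b)}\le\eta\rho$ and $d^{r+4}\sqrt{\theta_s(b)}\le\eta\rho$ for all $b\in\mathcal N$.

We write $Z_{\mathcal N}:=\sum_{b\in\mathcal N}e^{-F^K(b)}$. □

These conditions are a finite form of a simple asymptotic notion. Take a sequence of problems with girth tending to infinity, and sets $\mathcal N$ whose separation is bounded below. Suppose that $\max_{\mathcal N}\delta_r\to0$ for each $r$, and that $\lim_{r\to\infty}\limsup\max_{\mathcal N}\theta_r=0$. Then for every $\eta$ these sets are eventually $\eta$-systems.

**Theorem 2.** *Under the assumptions of Section 2, the following hold.*

*A) If $\eta\le1/12$, then every $\eta$-system $\mathcal N$ satisfies*
$$\log Z_{\mathcal N}\le\log Z+C\sqrt\eta\,n .$$

*B) For all $\epsilon,\eta>0$ there is $g_0=g_0(\epsilon,\eta,q,k,\beta)$ with the following property. If $S_R$ has girth at least $g_0$, then there are an $\eta$-system $\mathcal N$ and a partition $\{\Omega_b,\ b\in\mathcal N\}$ of $[q]^N$ such that*
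$$\log Z_{\mathcal N}\ge\log Z-\epsilon n, \tag{3}$$
$$\sum_{b\in\mathcal N}B(\Omega_b)\,\big|\log w(\Omega_b)+F^K(b)\big|\le\epsilon n, \tag{4}$$
$$\sum_{b\in\mathcal N}B(\Omega_b)\,\frac1n\sum_v\big\|B_v(\cdot\mid\Omega_b)-b_v\big\|\le\epsilon . \tag{5}$$

Part A) and (3) together give (1). By (4) and (5), the Kikuchi method is nearly exact inside a typical cell, both for its weight and for its marginals.

**Remark.** The stationary points in Theorem 2 are approximate. The number $g_0$ comes from a compactness argument and is not explicit. Kernels with zeros are not covered. We also do not claim that the sum can be evaluated efficiently. □

## 4 The Entropy of a Pure State

We will compare $S_R$ with the edgeless graph on the same vertices, where the regions are independent. Edges are added or removed one at a time, and each change is followed by resampling nearby.

### 4.1 Local Steps on the Minimal Graph

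Fix $s\ge1$, and put $J:=2d^{2s+2}$ and $L=L(s):=(J+1)(2s+1)$. Then $2L+2\le g(s)$. Assume that the girth is at least $g(s)$.

Color the edges greedily with $J$ colors, so that distinct edges at distance at most $2s$ get different colors. List them by color as $e_1,\dots,e_m$. Let $G_j$ be the graph on $R$ with edges $e_1,\dots,e_j$.

For $e=e_j=uu'$, let $K$ and $K'$ be the balls of radius $s$ about $u$ and $u'$ in $G_{j-1}$. Let $A\subseteq\partial_s(u)$ and $A'\subseteq\partial_s(u')$ be their sets of vertices at distance exactly $s$. Let $U:=K\setminus A$ and $U':=K'\setminus A'$ be their interiors.

The balls $K$ and $K'$, joined by $e$, form a tree $K_e$. Every edge of $G_j$ that meets $U\cup U'$ belongs to $K_e$. For $Y\sim b_{K_e}$ we have $I(Y_K;Y_{K'})=H(b_e)$, and so
$$H(Y_U\mid Y_A)+H(Y_{U'}\mid Y_{A'})-H(Y_{U\cup U'}\mid Y_A,Y_{A'})=H(b_e)-I(Y_A;Y_{A'}). \tag{6}$$

Both procedures below go through the edges in this order or in its reverse. The step at $e$ uses fresh randomness, and it reads and writes only data stored on $K_e$.

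**Lemma 3.** *For such a procedure, the evolution of the data on $T_{s+1}(v)$ has the same law as when the procedure is run on the tree $T_L(v)$ alone, with the induced edge order and initial data.*

*Proof.* Trace the dependence backwards in time. Steps of the same color act on disjoint sets of diameter at most $2s+1$. So each color enlarges the radius of dependence by at most $2s+1$, and every relevant $K_e$ lies in $T_L(v)$. Restricting to $T_L(v)$ does not change these steps. It can only shrink the sets on which the other steps act. □

### 4.2 Adding Edges

On a loop-free minimal graph, every $b\in\Delta^K$ is the family of marginals of a distribution with entropy $H^K(b)$ (Pakzad and Anantharam, 2003, Theorem 11). The next result extends this approximately to large girth, provided that $\theta_s(b)$ is small. Stationarity is not needed.

**Theorem 4.** *Let $b\in\Delta^K$, and let $S_R$ have girth at least $g(s)$. There is a distribution $\mu$ on $[q]^N$ such that*
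$$H(\mu)\ge H^K(b)-Cn\,\theta_s(b)^{1/4}, \tag{7}$$
$$\frac1n\sum_v\big\|\mu_{T_r(v)}-b_{T_r(v)}\big\|\le d^{r+4}\sqrt{\theta_s(b)}\qquad(0\le r\le s). \tag{8}$$
*In particular, $\log Z\ge-F^K(b)-Cn\,\theta_s(b)^{1/4}$.*

The natural construction would add each edge $e$ and redraw $U\cup U'$. This makes a small error, because the values on $A$ and $A'$ are independent when they should be slightly correlated. Later steps could amplify the error. We avoid it by running many copies and cross-connecting a few of them at $e$. The resulting cover of $S_R$ carries the right local law, so the errors only add up.

*Proof.* **Labels.** Fix $e=uu'$ and let $Y\sim b_{K_e}$. Let $\nu$ and $\nu'$ be the conditional laws of $Y_e$ given $Y_A$ and given $Y_{A'}$. Given $Y$, draw independent bits $f$ and $f'$ which vanish with probabilities
$$\min\{1,\ b_e(Y_e)/\nu(Y_e)\}\quad\text{and}\quad\min\{1,\ b_e(Y_e)/\nu'(Y_e)\}.$$
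Define the *label* $\ell$ to be $0$ if $f=f'=0$, and $(Y_e,f,f')$ otherwise. Let $P(a,a',\ell)$ be the law of $(Y_A,Y_{A'},\ell)$.

The pairs $(Y_A,f)$ and $(Y_{A'},f')$ are independent given $Y_e$. Hence
$$P(a,a'\mid\ell)=P(a\mid\ell)\,P(a'\mid\ell)\qquad\text{for }\ell\ne0, \tag{9}$$
$$P(a,a',0)=P(a)P(a')\sum_{z}\frac{\min(\nu,b_e)(z)\,\min(\nu',b_e)(z)}{b_e(z)}\le P(a)P(a'). \tag{10}$$
Put $p_e:=P(\ell\ne0)$. Then
$$p_e\le\mathbb E\|\nu-b_e\|+\mathbb E\|\nu'-b_e\|\le\sqrt{\theta_s(b,u)}+\sqrt{\theta_s(b,u')}.$$
The label $\ell_e$ of $e$ has entropy at most $2\sqrt{p_e}+p_e\log(3Q)$. By the Cauchy–Schwarz inequality,
$$\sum_ep_e\le dn\sqrt{\theta_s(b)},\qquad\sum_eH(\ell_e)\le Cn\,\theta_s(b)^{1/4}. \tag{11}$$

**The construction.** Let $M$ be a large integer. In this proof $o(1)$ refers to $M\to\infty$ with all else fixed. Call the elements $\omega\in[M]^m$ *sheets*. A *$j$-line* is a set of $M$ sheets that differ only in coordinate $j$. Start with independent values $Y_{v,\omega}\sim b_v$.

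Step $j$ creates a permutation $\pi_j$ of the sheets that preserves every $j$-line. For $e_j=uu'$ we join $(u,\omega)$ to $(u',\pi_j\omega)$, and we regard $\pi_j$ as stored at $u$ and $u'$. After step $j$ we thus have a cover of $G_j$. Each subtree of $G_j$ has $M^m$ disjoint lifts, and each lift carries an assignment. The step has three parts.

1. Each sheet $\omega$ reads the values $a$ on $A$ in the lift of $K$ through $(u,\omega)$, and the values $a'$ on $A'$ in the lift of $K'$ through $(u',\omega)$. With probability $P(a,a',0)/(P(a)P(a'))$, which is at most one by (10), it receives left and right labels $0$. Otherwise it receives independent left and right labels, drawn from $P(\ell\mid a,\ell\ne0)$ and $P(\ell\mid a',\ell\ne0)$.

2. On each $j$-line, consider the permutations that fix the sheets labelled $0$. Choose $\pi_j$ uniformly among those that maximize the number of $\omega$ whose left label equals the right label of $\pi_j\omega$.

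3. In each lift of $K_e$, independently redraw the values on $U\cup U'$ from $b_{K_e}$, conditioned on the values on $A\cup A'$.

If a conditional law is undefined, we use a fixed nonzero label or a fixed value. The construction is symmetric under permuting the values of any one coordinate. So the assignment on the lift of a tree through $(v,\omega)$ has the same law as the assignment on a uniformly chosen lift.

**The construction is exact on a tree.** Suppose the procedure is run on a tree. We claim that after step $j$, for every component $\Gamma$ of $G_j$, the assignment on a uniformly chosen lift of $\Gamma$ has law $b_\Gamma+o(1)$. This holds for $j=0$.

Let $e_j$ join the components $\Gamma\ni u$ and $\Gamma'\ni u'$ of $G_{j-1}$. The data over these two components are independent. Earlier steps did not mix different values of coordinate $j$. Hence the $M$ pairs of assignments on the lifts of $\Gamma$ and $\Gamma'$ through a given $j$-line are i.i.d., with law $b_\Gamma\otimes b_{\Gamma'}+o(1)$.

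By part 1, the pair consisting of $a$ and the left label has limiting law $P(a,\ell)$, and similarly on the right. By the law of large numbers, part 2 matches equal labels for all but an $o(1)$ fraction of the sheets, in probability.

A uniformly chosen matched pair with common label $\ell\ne0$ consists of independent uniform members of the left and right classes with that label. By (9), the limiting joint law of this label and of the pair's assignments $(y,y')$ is
$$P(y_A,y'_{A'},\ell)\;b_\Gamma(y\mid y_A)\;b_{\Gamma'}(y'\mid y'_{A'}).$$
For $\ell=0$ the same formula holds by part 1.

Sum over $\ell$. By the Markov property, the values outside $U\cup U'$ have the same limiting law as under $b_{\Gamma\cup\Gamma'\cup e_j}$. Part 3 supplies the correct conditional law on $U\cup U'$. This proves the claim.

By Lemma 3, these limiting laws also hold on $S_R$ for the lifts of $K$, $K'$ and $K_e$, for the labels, and for the final lifts of every subtree of a ball $T_s(v)$.

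**Entropy.** Let $Y^j$ be the array of values after step $j$, and put $h_j:=M^{-m}H(Y^j\mid\pi_{\le j})$. Then $h_0=\sum_vH(b_v)$. Let $O$ be the part of the array outside $U\cup U'$, which step $j$ does not change. Subadditivity over the lifts of $K$ and $K'$ gives
$$h_{j-1}\le M^{-m}H(O\mid\pi_{<j})+H(Y_U\mid Y_A)+H(Y_{U'}\mid Y_{A'})+o(1),$$
where $Y\sim b_{K_e}$. Since the redrawing is conditionally independent across lifts,
$$h_j=M^{-m}H(O\mid\pi_{\le j})+H(Y_{U\cup U'}\mid Y_A,Y_{A'})+o(1).$$
The permutation $\pi_j$ is generated from the $2M^m$ labels and fresh randomness, so
$$I(O;\pi_j\mid\pi_{<j})\le2M^m\big(H(\ell_{e_j})+o(1)\big).$$
With (6), these relations give $h_j\ge h_{j-1}-H(b_{e_j})-2H(\ell_{e_j})-o(1)$. Summing over $j$ and using (2) and (11),
$$h_m\ge H^K(b)-Cn\,\theta_s(b)^{1/4}-o(1).$$

**Return to one copy.** Consider the law of the assignment $(Y^m_{v,\omega})_{v\in R}$ on a single sheet. By subadditivity and symmetry, its entropy is at least $h_m$. Let $\tilde\mu$ be a subsequential limit of these laws as $M\to\infty$. Then $\tilde\mu$ satisfies (7).

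The lift of a tree $T$ through sheet $\omega$ stays in that sheet unless $\pi_j\omega\ne\omega$ for some $e_j\in T$. So for every subtree $T$ of a ball $T_s(v)$,
$$\|\tilde\mu_T-b_T\|\le\sum_{e\in T}p_e .$$
In particular, $\tilde Y\sim\tilde\mu$ fails to satisfy $e$ with probability at most $p_e$.

Define a configuration $X$ by reading each variable from $\tilde Y$ at one designated region containing it, and let $\mu$ be the law of $X$. By (S1), if $X_v\ne\tilde Y_v$, then some edge between two regions containing one variable of $v$ is unsatisfied. Each edge is responsible in this way for at most $d$ regions. So the probabilities $\epsilon_v:=\Pr(X_v\ne\tilde Y_v)$ satisfy $\sum_v\epsilon_v\le d\sum_ep_e$.

By Fano's inequality,
$$H(\tilde Y\mid X)\le\sum_v\big(2\sqrt{\epsilon_v}+\epsilon_v\log Q\big)\le Cn\,\theta_s(b)^{1/4},$$
which gives (7). Each vertex and each edge lies in at most $d^{r+1}$ balls of radius $r$. So the left side of (8) is at most
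$$\frac{d^{r+1}}n\Big(\sum_ep_e+\sum_v\epsilon_v\Big)\le d^{r+4}\sqrt{\theta_s(b)} .$$

The last assertion follows from $\log Z\ge H(\mu)+\mathbb E_\mu\log w$, together with (7) and the case $r=0$ of (8). □

For a pure state, a sample from $\mu$ identifies $b$ with high probability. This allows us to add up the contributions of different states.

*Proof of Theorem 2 A).* For $b\in\mathcal N$, let $\Omega'_b:=\{x:\|\Phi_r(x)-b\|<\rho/2\}$. By (P1), these sets are disjoint. Let $\mu$ be the distribution given by Theorem 4 for $b$. By (8), the definition of $\delta_r$ and Pinsker's inequality,
$$\mathbb E_\mu\|\Phi_r(X)-b\|\le d^{r+4}\sqrt{\theta_s(b)}+\delta_r(b)+\sqrt{\theta_r(b)}\le3\eta\rho .$$
Thus $\mu(\Omega'_b)\ge1-6\eta$.

Let $\mu'$ be $\mu$ conditioned on $\Omega'_b$. This conditioning lowers the entropy by at most $2\sqrt{6\eta}+6\eta N\log q$. It changes the mean of $\log w$ by at most $12\eta\beta n$. Hence
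$$\log w(\Omega'_b)\ge H(\mu')+\mathbb E_{\mu'}\log w\ge-F^K(b)-C\sqrt\eta\,n .$$
Exponentiating and summing over $b$ proves the claim. □

### 4.3 Removing Edges

We next bound the entropy of an arbitrary distribution in terms of its local statistics. Put $c:=Q^{-1}e^{-2\beta d}$. We call a family of distributions *interior* if all of its probabilities are at least $c/2$.

**Proposition 5.** *Let $S_R$ have girth at least $g(s)$, and let $L=L(s)$. For each $v$ there is a function $\psi_v(b,x)$, whose arguments are an interior consistent family $b$ on $T_L(v)$ and an assignment $x$ satisfying the edges of $T_L(v)$, with the following properties.*

*(i) $|\psi_v(b,x)-\psi_v(b',x)|\le C_s\sum_{u\in T_L(v)}\|b_u-b'_u\|$.*

*(ii) $\psi_v(b,\cdot)$ has mean zero under $b_{T_L(v)}$.*

*(iii) For every interior $b\in\Delta^K$ and every random configuration $X$,*
$$H(X)\le H^K(b)+dn\,\theta_s(b)+\sum_v\mathbb E\,\psi_v(b,X).$$

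*Proof.* Put $Y^m:=X$. For $j=m,\dots,1$, obtain $Y^{j-1}$ from $Y^j$ by redrawing the values on $U$ from $b_K(\cdot\mid Y^j_A)$ and, independently, those on $U'$ from $b_{K'}(\cdot\mid Y^j_{A'})$. Then $Y^j$ satisfies the edges of $G_j$ for each $j$. Define
$$W_{e_j}:=-\log b_{K_{e_j}}(Y^j_{U\cup U'}\mid Y^j_{A\cup A'})+\log b_K(Y^{j-1}_U\mid Y^j_A)+\log b_{K'}(Y^{j-1}_{U'}\mid Y^j_{A'}),$$
$$W_v:=-\log b_v(Y^0_v).$$
Entropy is at most cross-entropy, and step $j$ changes nothing outside $U\cup U'$. Hence
$$H(Y^j)\le H(Y^{j-1})+\mathbb EW_{e_j},\qquad H(Y^0)\le\sum_v\mathbb EW_v .$$

Assign each edge to one of its endpoints. Let $\tilde\psi_v(b,x)$ be the conditional mean, given $X=x$, of the sum of $W_v$ and of the $W_e$ assigned to $v$. Then $H(X)\le\sum_v\mathbb E\tilde\psi_v(b,X)$.

By Lemma 3, $\tilde\psi_v$ can be computed on $T_L(v)$ alone. It is formed from boundedly many sums, products, ratios and logarithms, in which all denominators and all arguments of logarithms are bounded below. So it is $C_s$-Lipschitz in $b$. Let $\psi_v$ be $\tilde\psi_v$ minus its mean under $b_{T_L(v)}$. This gives (i) and (ii).

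To find that mean, run the procedure on $T_L(v)$, starting from the law $b_{T_L(v)}$. Redrawing $U$ given $A$ preserves $b_\Gamma$ on the component $\Gamma$ of $G_{j-1}$ containing $K$, and likewise for $K'$. By induction, each component $\Gamma$ has law $b_\Gamma$ at every stage. So $W_v$ has mean $H(b_v)$. By (6), for $e=uu'$ the mean of $W_e$ is
$$-H(b_e)+I(Y_A;Y_{A'})\le-H(b_e)+\theta_s(b,u).$$
Summing these means and using (2) gives (iii). □

## 5 Decomposition of the Boltzmann Distribution

To prove Theorem 2 B), it is enough to show that every sequence of problems with girth tending to infinity has a subsequence along which the conclusion holds. Fix such a sequence. We suppress its index, and $o(1)$ now refers to the limit along it.

### 5.1 The State of a Sample

Let $X\sim B$. Let $\mathcal G_v^r$ be the $\sigma$-field generated by the $X_u$ at distance at least $r$ from $v$. Thus $\Phi_r(X)_v$ is the law of $X_v$ given $\mathcal G_v^r$. The quantity
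$$a(r):=\frac1n\sum_vH(X_v\mid\mathcal G_v^r)$$
is nondecreasing in $r$ and at most $\log Q$.

Pass to a subsequence along which $a(r)$ has a limit $\bar a(r)$ for every $r$. Put
$$\bar a(\infty):=\sup_r\bar a(r),\qquad D(r):=\bar a(\infty)-\bar a(r),$$
so that $D(r)\downarrow0$. Choose even integers $t\to\infty$ so slowly that the girth exceeds $2t+1$, and that both $a(t/2)$ and $a(2t)$ tend to $\bar a(\infty)$.

For a fixed $L$ and $u\in T_L(v)$, let $b^v_u$ be the law of $X_u$ given $\mathcal G^t_v$. Given $\mathcal G^t_v$, the law of $X_{T_t(v)}$ is $\gamma_{v,t}$, which factorizes on a tree. So, once $t>L+k$,
$$\text{given }\mathcal G_v^t,\quad X_{T_L(v)}\text{ has law }(b^v)_{T_L(v)}. \tag{12}$$

All probabilities in $b^v$ and in $\Phi_t(X)$ are then at least $c$. Indeed, the conditioning involves no variable of the region concerned, and at most $d$ kernels involve those variables.

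**Lemma 6.** *There is a function $\hat b=\hat b(X)$, whose values are interior points of $\Delta^K$, such that for every fixed $L$,*
$$\frac1n\sum_v\sum_{u\in T_L(v)}\mathbb E\|b^v_u-\hat b_u\|\to0 . \tag{13}$$
*Moreover, for every fixed $r$,*
$$\mathbb E\,\delta_r(\hat b)\to0,\qquad\mathbb E\,\theta_r(\hat b)\to D(r),\qquad\mathbb E\|\Phi_r(X)-\hat b\|\le\sqrt{D(r)}+o(1). \tag{14}$$

*Proof.* Write $\phi:=\Phi_t(X)$. For $u\in T_L(v)$ and $t\ge2L$, both $\mathcal G_v^t$ and $\mathcal G_u^t$ lie between $\mathcal G_u^{2t}$ and $\mathcal G_u^{t/2}$. By Pinsker's inequality,
$$\mathbb E\|b^v_u-\phi_u\|\le2\sqrt{H(X_u\mid\mathcal G_u^{2t})-H(X_u\mid\mathcal G_u^{t/2})}\,.$$
Averaging gives (13) with $\phi$ in place of $\hat b$.

For an edge $e$, let $\iota_e$ be the distance between the marginals on $x_e$ of $\phi$ at the two ends of $e$. Each family $b^v$ is consistent, so the case $L=1$ shows that $\frac1n\sum_e\mathbb E\iota_e\to0$.

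We now make $\phi$ exactly consistent. For each nonempty subset $\sigma$ of a region, designate a region $v(\sigma)\supseteq\sigma$. Let $b'_v$ be the real function on $[q]^v$, of total mass one, whose Fourier coefficient at each character with support $\sigma\subseteq v$ is that of $\phi_{v(\sigma)}$. The family $b'$ is consistent. By (S1), $v$ is joined to $v(\sigma)$ by a path of length less than $k$ through regions containing $\sigma$. Hence
$$\sum_v\max_{x_v}|b'_v(x_v)-\phi_v(x_v)|\le C\sum_e\iota_e .$$

Call $v$ *bad* if its term in this sum exceeds $c/2$. There are at most $C\sum_e\iota_e$ bad regions. Obtain $\hat b_v$ by averaging $b'_v$ over all of its variables that belong to some bad region. This preserves consistency.

If $v$ is bad, then $\hat b_v$ is uniform. Otherwise $\hat b_v\ge c/2$, because $b'_v\ge c/2$. So $\hat b$ is an interior point of $\Delta^K$. Only regions that meet a bad region are altered by the averaging, so $\|\hat b-\phi\|\le\frac Cn\sum_e\iota_e$. This proves (13).

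The summands of $\delta_r$ and $\theta_r$ are $C_r$-Lipschitz functions of an interior family on $T_r(v)$. By (13), we may replace $\hat b$ by $b^v$ in the $v$th summand, at an average cost of $o(1)$. By (12), the summand of $\delta_r$ then vanishes. The summand of $\theta_r$ has mean
$$I(X_v;X_{\partial_r(v)}\mid\mathcal G_v^t)=H(X_v\mid\mathcal G_v^t)-H(X_v\mid\mathcal G_v^r).$$
Finally, Pinsker's inequality gives $\mathbb E\|\Phi_r(X)-\phi\|\le\sqrt{a(t)-a(r)}$. This proves (14). □

### 5.2 Weights and Marginals of the Cells

*Proof of Theorem 2 B).* **The cells.** We choose the parameters in the following order.

1. Choose $r_0>k$ with $\sqrt{D(r_0)}\le\epsilon/4$.
2. Choose $\zeta\in(0,1/4)$ sufficiently small in terms of $\epsilon$ and $r_0$. Put $\eta':=\min\{\eta,\zeta^2\}$.
3. Choose $r_1\ge1$ with $D(r_1)\le\zeta$. Put $L:=L(r_1)$.
4. Choose $\rho\in(0,\zeta)$ sufficiently small in terms of $\zeta$ and $r_1$.
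5. Choose $r>k$, and then $s\ge r$, so large that eventually $\hat b$ satisfies (P2) and (P3), with $\eta'$ in place of $\eta$, with probability at least $1-\rho$. This is possible by (14) and Markov's inequality.

Among the finitely many values of $\hat b$ that satisfy these conditions, let $\mathcal N$ be a maximal set with pairwise distances at least $\rho$. It is an $\eta'$-system, and hence an $\eta$-system.

Let $\mathbf b=\mathbf b(X)$ be a point of $\mathcal N$ nearest to $\hat b(X)$, and put $\Omega_b:=\{x:\mathbf b(x)=b\}$. These cells are nonempty. By maximality,
$$\mathbb E\|\mathbf b-\hat b\|\le2\rho. \tag{15}$$

**Entropy within the cells.** Let $X'$ be any random configuration, defined jointly with $X$, such that for every $v$ the law of $X'_{T_L(v)}$ given $\mathcal G_v^t$ is $(b^v)_{T_L(v)}$. By (12), one example is $X'=X$.

Apply Proposition 5, with radius $r_1$, to the law of $X'$ given each value of $\mathbf b$. This gives
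$$H(X'\mid\mathbf b)\le\mathbb EH^K(\mathbf b)+dn\,\mathbb E\theta_{r_1}(\mathbf b)+\sum_v\mathbb E\psi_v(\mathbf b,X').$$
By property (ii), $\mathbb E\psi_v(b^v,X')=0$. By property (i), (13) and (15), the last sum is therefore at most $(C_{r_1}\rho+o(1))n$. Similarly, $\mathbb E\theta_{r_1}(\mathbf b)\le\zeta+C_{r_1}\rho+o(1)$. By the choice of $\rho$, we eventually have
$$H(X'\mid\mathbf b)\le\mathbb EH^K(\mathbf b)+C\zeta n. \tag{16}$$

**Weights.** Since $\mathbb E\,b^v_v=B_v$, relations (13) and (15) show that
$$\Big|\mathbb E\log w(X)-\mathbb E\sum_v\sum_{x_v}\mathbf b_v(x_v)\log\alpha_v(x_v)\Big|\le C\zeta n .$$
Therefore
$$\begin{aligned}
\log Z&=H(\mathbf b)+H(X\mid\mathbf b)+\mathbb E\log w(X)\\
&\le H(\mathbf b)-\mathbb EF^K(\mathbf b)+C\zeta n\\
&=\log Z_{\mathcal N}-\mathrm{KL}(p\,\|\,p^*)+C\zeta n,
\end{aligned}\tag{17}$$
where $p(b):=B(\Omega_b)$ and $p^*(b):=e^{-F^K(b)}/Z_{\mathcal N}$. This proves (3).

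Part A) of the theorem gives $\log Z_{\mathcal N}\le\log Z+C\zeta n$. So (17) is nearly tight, and we obtain
$$|\log Z-\log Z_{\mathcal N}|\le C\zeta n,\qquad\mathrm{KL}(p\,\|\,p^*)\le C\zeta n,$$
$$H(X\mid\mathbf b)\ge\mathbb EH^K(\mathbf b)-C\zeta n. \tag{18}$$
Now
$$\log w(\Omega_b)+F^K(b)=\log\frac{p(b)}{p^*(b)}+\log\frac Z{Z_{\mathcal N}} .$$
The negative part of $\log(p/p^*)$ has $p$-mean at most $\|p-p^*\|$, which is at most $\sqrt{\mathrm{KL}(p\,\|\,p^*)}$. So the left side of (4) is at most $C\sqrt\zeta\,n$. This proves (4).

**Marginals.** Split $R$ into at most $d^{2r_0+1}$ classes, so that distinct regions in one class are at distance greater than $2r_0$. Fix a class $V$. Obtain $X'$ from $X$ by redrawing, independently for each $v\in V$, the values on $T_{r_0}(v)$ from $\gamma_{v,r_0}(\cdot\mid X_{\partial_{r_0}(v)})$.

The balls that meet a given $T_L(u)$ lie within $T_{L+2r_0}(u)$. Once $t>L+2r_0$, redrawing them preserves the conditional law given $\mathcal G_u^t$. So (16) applies to $X'$. With (18), it gives
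$$H(X'\mid\mathbf b)-H(X\mid\mathbf b)\le C\zeta n .$$

Let $O$ consist of the values of $X$ at regions whose distance from $V$ is at least $r_0$. Then
$$H(X'\mid\mathbf b)=H(O\mid\mathbf b)+\sum_{v\in V}H(X_{T_{r_0}(v)}\mid X_{\partial_{r_0}(v)}),$$
$$H(X\mid\mathbf b)\le H(O\mid\mathbf b)+\sum_{v\in V}H(X_{T_{r_0}(v)}\mid X_{\partial_{r_0}(v)},\mathbf b).$$
Subtracting, and summing over the classes, we get
$$\frac1n\sum_vI(X_v;\mathbf b\mid X_{\partial_{r_0}(v)})\le C\zeta d^{2r_0+1}.$$

The marginal $B_v(\cdot\mid\Omega_{\mathbf b})$ is the conditional mean, given $\mathbf b$, of the law of $X_v$ given $(X_{\partial_{r_0}(v)},\mathbf b)$. By the inequalities of Jensen and Pinsker, the left side of (5) is at most
$$\sqrt{C\zeta d^{2r_0+1}}+\mathbb E\|\Phi_{r_0}(X)-\mathbf b\|\le\sqrt{C\zeta d^{2r_0+1}}+\frac\epsilon4+2\rho+o(1),$$
where we used (14) and (15). The constants $C$ do not depend on any of the chosen parameters. So this is eventually less than $\epsilon$, by the choice of $\zeta$. □

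### 5.3 Uniqueness Implies Accuracy

Pakzad and Anantharam treat the uniqueness of the solution and its exactness as separate questions. At large girth, a robust form of the first property implies an asymptotic form of the second. The hypothesis below concerns the finite graph $S_R$ only. It does not ask for uniqueness on the computation tree.

**Corollary 7.** *Consider a sequence of problems as in Section 2, with girth tending to infinity, and points $b^*\in\Delta^K$. Suppose that for every $\rho>0$ there are $r>k$ and $\delta>0$ such that, eventually along the sequence, every $b\in\Delta^K$ with $\delta_r(b)\le\delta$ satisfies $\|b-b^*\|<\rho$. Then*
$$\frac1n\big|\log Z+F^K(b^*)\big|\to0\qquad\text{and}\qquad\frac1n\sum_v\|B_v-b^*_v\|\to0 .$$

*Proof.* It suffices to prove the claim along every subsequence of the kind chosen in Section 5.1. By (14) and the hypothesis, $\|\hat b-b^*\|\to0$ in probability. In step 5 of the preceding proof, we may therefore add the condition $\|\hat b-b^*\|<\rho/2$.

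Then $\mathcal N$ consists of a single point $b$, and $\Omega_b=[q]^N$. Relations (4) and (5) become
$$|\log Z+F^K(b)|\le\epsilon n,\qquad\frac1n\sum_v\|B_v-b_v\|\le\epsilon .$$
By (2), $F^K/n$ has a modulus of continuity in $\|\cdot\|$ that depends only on $q,k,\beta$. Since $\|b-b^*\|<\rho/2$, and $\epsilon$ and $\rho$ can be taken arbitrarily small, the claim follows. □
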